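# On the Computational Exponent of Causal Network Identification with Sign-Definite Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the graph of a network of $p$ binary nodes that update simultaneously. With probability $\theta$, a node follows an unknown, possibly random rule that is increasing or decreasing in each of at most $d$ parents. Otherwise it tosses a fair coin. Bernoulli Autoregressive (BAR) processes with unbiased noise are the case of linear rules. For fixed $d$, $\theta$ and minimum edge strength, we recover the graph from $O(\log p)$ consecutive observations in time $p^{O(\theta^2d+\log d)}$, with no assumption on mixing, feedback or the initial state. The time drops to $O(p^2\log p)$ when $\theta^2d\log d$ is below an absolute constant. For statistical query algorithms that see $w$ consecutive states at a time, we prove that the exponent of $p$ is at least of order $\theta^2d/\log(dw)$. It is also at least of order $\theta\sqrt{d/\log d}$, whatever the fixed value of $w$. In this model of computation, the exponent for short windows is therefore $1+\theta^2d$ up to logarithmic factors, and a transition occurs at $\theta=d^{-1/2+o(1)}$.

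## I. INTRODUCTION

In gene regulation, neural activity and opinion formation, one unit usually acts on another with a definite sign: it activates or it inhibits. The way in which a unit combines its inputs is rarely known and is often nonlinear. Network inference asks for the signed graph of these influences, given a time series. For large networks, both the length of the series and the computation should grow slowly with the number of nodes $p$.

For linear rules the problem is well understood. The BAR model was introduced in [2], together with a structure estimator. Xie, Katselis, Beck and Srikant [1] proved that its Maximum Likelihood (ML) estimator is strongly consistent, and sample complexity bounds appear in [3]. The last experiment in [1] uses a BAR model to approximate a biological network with Boolean rules. This raises the question of whether the tractability of BAR models comes from linearity, or only from the division of the parents into positive and negative ones.

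For arbitrary Boolean or probabilistic Boolean rules [4], [5] with $d$ parents, exhaustive search takes time of order $p^{d+1}$. Parity rules force an exponent proportional to $d$ for statistical query algorithms [6]–[8], and the known faster algorithms improve only the constant factor [9]. A sign-definite rule with *independent* inputs is easy to learn, because every parent is correlated with the output [10]. In a network with feedback, however, the inputs are dependent, and confounding can cancel these correlations [11]. Recent algorithms that avoid the parity barrier use asynchronous updates [12] or randomly perturbed input distributions [13]. Neither is available here.

In this paper, we show that the answer depends on the probability $\theta$ with which a node follows its rule. Sign-definiteness lowers the exponent from $d$ to about $\theta^2d$. Up to a constant, this is the total Shannon capacity of the $d$ noisy channels that enter a node. For unbiased noise and a known minimum edge strength, we prove the following.

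1. Every such network can be identified from one trajectory of length $O(\log p)$ in time $p^{O(\theta^2d+\log d)}$. If $\theta^2d\log d$ is small, the time is $O(p^2\log p)$.
2. There are networks with probabilistic sign-definite rules in which any $k\asymp\theta^2d/\log(dw)$ nodes are exactly independent fair coins over any $w$ consecutive steps. For $k\asymp\theta\sqrt{d/\log d}$, the same can be achieved for entire trajectories.
3. Consequently, the exponent in the first result is optimal up to logarithmic factors among statistical query algorithms with windows of length $3\le w\le d$.

The transition at $\theta^2d\approx1$ lies at the scale of the Evans–Schulman threshold for reliable computation with noisy gates [14]. Indeed, our hard networks hide their edges by running an error-corrected computation.

Several ingredients are borrowed. The greedy first stage of the algorithm follows [15], [16]. The second stage correlates two residuals as in [17], and a related centering is used in [13]. Monotone networks that act freely on an antichain appear in [18], and monotone networks whose fixed points realize all patterns on $k$ nodes appear in [19]. Our $k$-wise independent variables are standard [20].

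Section II defines the model. Section III gives the algorithm, Section IV constructs the hard networks, and Section V derives the lower bounds. Section VI concludes.

**Notation**: We write $[p]=\{1,\dots,p\}$ and $\chi_A(\mathbf x)=\prod_{j\in A}x_j$, and $\mathbb I(\cdot)$ is an indicator. For a function $f$ on $\{\pm1\}^n$, $\partial_jf$ is half the difference between its values at $x_j=1$ and $x_j=-1$. $E_{\mathbf m}$ is expectation under the product measure with mean vector $\mathbf m$, and $E_0$ is the uniform case. We set $\mathrm{Inf}_j(f)=E_0|\partial_jf|$ and $I(f)=\sum_j\mathrm{Inf}_j(f)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. THE SIGN-DEFINITE MODEL

Let $\mathbf X(t)\in\{\pm1\}^p$ be a Markov chain whose coordinates are conditionally independent given the previous state, with

$$\mathbb E[X_i(t+1)\mid\mathbf X(t)]=\theta f_i(\mathbf X(t)),\qquad i\in[p].\tag{1}$$

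Here $\theta\in(0,1)$ and $f_i:\{\pm1\}^p\to[-1,1]$. The parental set of node $i$ is $\mathrm{Pa}(i)=\{j:\partial_jf_i\not\equiv0\}$. A rule is *sign-definite*, or unate, if each $\partial_jf_i$ is everywhere nonnegative or everywhere nonpositive. This sign is the sign of the edge $(j,i)$.

For $d\ge2$ and $\alpha>0$, let $\mathcal N(p,d,\theta,\alpha)$ be the class of networks (1) with sign-definite rules such that

$$|\mathrm{Pa}(i)|\le d,\qquad \max_{\mathbf x}|\partial_jf_i(\mathbf x)|\ge\alpha\quad\text{for all }i\text{ and }j\in\mathrm{Pa}(i).$$

Out-degrees and cycles are unrestricted. The generic BAR model of [1], with $\rho_{w_i}=1/2$ and $b_i\ge1-\theta$, is the case of linear $f_i$. All transition probabilities in (1) are positive, so the stationary law is unique.

A *statistical query* with window $w$ and tolerance $\varepsilon$ is a function $\phi$ of $w$ consecutive states with values in $[-1,1]$. The answer may be any number within $\varepsilon$ of the stationary mean of $\phi$.

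## III. AN IDENTIFICATION ALGORITHM

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Let $k=1$ if $\theta^2d\log d\le c$, and let $k=\lceil C(\theta^2d+\log d)\rceil$ otherwise. There is a number $M=M(d,\theta,\alpha)$ and an algorithm that, given $d,\theta,\alpha$, recovers the signed graph of every network in $\mathcal N(p,d,\theta,\alpha)$ with probability at least $1-\delta$. It uses $T=\lceil M\log(2p/\delta)\rceil$ consecutive observations from an arbitrary initial state and runs in time $Mp^{k+1}T$. It can also be run with $Mp^{k+1}$ statistical queries of window $3$ and tolerance $1/M$.*

The algorithm has two stages. The first finds all parents except some of small total influence. The second repeatedly halves the influence that is still missing.

Put $\kappa=\theta\sqrt d$ and $\Lambda=de^{\kappa^2}\ge2$. Until the last paragraph of this section, assume $\theta\le1/2$. A *$\theta$-mixture* is a mixture of product measures on $\{\pm1\}^n$, $n\le d$, all of whose means lie in $[-\theta,\theta]$.

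**Lemma 1.** *If $\mu$ is a $\theta$-mixture and $0\le h\le2$, then $E_\mu h\le\Lambda^C(E_0h)^{7/8}$ and $E_0h\le\Lambda^C(E_\mu h)^{7/8}$.*

*Proof.* Let $\ell=\prod_j(1+m_jx_j)$ be the density of one component. Each coordinate contributes a factor $1+O(\theta^2)$ to $E_0\ell^8$ and to $E_0\ell^{-7}$, so both are at most $e^{C\kappa^2}$. By Hölder's inequality,

$$E_0[h\ell]\le(E_0h^{8/7})^{7/8}(E_0\ell^8)^{1/8},\qquad E_0h\le(E_0[h\ell])^{7/8}(E_0[h\ell^{-7}])^{1/8}.$$

Since $h\le2$, this gives upper and lower bounds on $E_{\mathbf m}h$ that do not depend on $\mathbf m$. They therefore pass to mixtures. ∎

The next lemma is the main use of sign-definiteness. Confounding shifts each input mean by at most $\theta$. A tilt of size $2\theta$ overcomes every such shift, and this tilt is close to a polynomial of low degree.

**Lemma 2.** *Fix $C_1\ge1$ and let $\beta=\Lambda^{-C_1}$. The constants that define $k$ can be chosen, depending only on $C_1$, so that the following holds for some $\tau_0=\tau_0(d,\theta)>0$. If $g:\{\pm1\}^n\to[-1,1]$ is sign-definite, $I(g)\ge\beta$, and $\mu$ is a $\theta$-mixture, then $|\mathrm{Cov}_\mu(g,\chi_A)|\ge\tau_0$ for some $A$ with $1\le|A|\le k$.*

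*Proof.* After flipping coordinates, we may assume that $g$ is increasing. Let $\tilde g(\mathbf m)=E_{\mathbf m}g$.

***The general case***: Let $Q_\pm=\prod_j(1\pm2\theta x_j)\ge0$. Then $Z_\pm=E_\mu Q_\pm\ge(1-2\theta^2)^d\ge e^{-4\kappa^2}$. Reweighting a component of $\mu$ by $Q_+$ gives a product measure with means $(m_j+2\theta)/(1+2\theta m_j)\ge\theta$. Reweighting by $Q_-$ gives means at most $-\theta$. By monotonicity,

$$\frac{\mathrm{Cov}_\mu(g,Q_+)}{Z_+}-\frac{\mathrm{Cov}_\mu(g,Q_-)}{Z_-}\ge\tilde g(\theta\mathbf 1)-\tilde g(-\theta\mathbf 1)=\int_{-\theta}^{\theta}\sum_jE_{u\mathbf 1}\partial_jg\,du.$$

Some coordinate has influence at least $\beta/d$, so by Lemma 1 the integral is at least $2\theta\Lambda^{-C}(\beta/d)^{8/7}$. Hence one $Q\in\{Q_+,Q_-\}$ satisfies $|\mathrm{Cov}_\mu(g,Q)|\ge\theta\Lambda^{-C_2}$, where $C_2$ depends only on $C_1$.

Let $Q^{>k}$ be the part of $Q=\sum_A(\pm2\theta)^{|A|}\chi_A$ of degree above $k$. Then

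$$E_0(Q^{>k})^2\le\sum_{l>k}\frac{(4\kappa^2)^l}{l!}\le4\kappa^2\,4^{-k}e^{16\kappa^2}.$$

The density of $\mu$ has $L^2$ norm at most $e^{\kappa^2/2}$. Thus $|\mathrm{Cov}_\mu(g,Q^{>k})|\le4\theta\sqrt d\,2^{-k}e^{9\kappa^2}$, which is at most $\theta\Lambda^{-C_2}/2$ once $k$ is a large multiple of $\log\Lambda=\theta^2d+\log d$. The rest of $Q$ has at most $2^d$ coefficients, each of modulus at most one. We may therefore take $\tau_0=\theta\Lambda^{-C_2}2^{-d-1}$.

***The case $\kappa^2\log d\le c$***: Let $v_j=\mathrm{Inf}_j(g)$, $\zeta=\beta/d$ and $q=\lceil\log(1/\zeta)\rceil=O(\log d)$. For a component density $\ell$, hypercontractivity [21, Ch. 9] gives

$$\|\ell-1\|_q^2\le\sum_{A\ne\emptyset}(q-1)^{|A|}\theta^{2|A|}\le e^{q\kappa^2}-1.$$

We have $0\le\partial_jg\le1$ and $v_j^{1-1/q}\le e(v_j+\zeta)$. So for small $c$, Hölder's inequality gives $|E_{\mathbf m}\partial_jg-v_j|\le(v_j+\zeta)/4$. Since $\zeta\sqrt d\le\|\mathbf v\|_2$,

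$$\|\nabla\tilde g(\mathbf m)-\mathbf v\|_2\le\|\mathbf v\|_2/2\qquad\text{on }[-\theta,\theta]^n.$$

In particular, $\tilde g(\mathbf m)=\tilde g(\mathbf 0)+\mathbf v^\top\mathbf m+e(\mathbf m)$ with $|e|\le\kappa\|\mathbf v\|_2/2$. With $\mathbf m$ drawn from the mixing measure,

$$\mathrm{Cov}_\mu(g,\mathbf v^\top\mathbf x)=\mathbb E\sum_jv_j(1-m_j^2)E_{\mathbf m}\partial_jg+\mathrm{Cov}(\tilde g(\mathbf m),\mathbf v^\top\mathbf m).$$

The first term is at least $\frac38\|\mathbf v\|_2^2$. The second is at least $-\mathrm{Var}(e)/4\ge-\kappa^2\|\mathbf v\|_2^2/16$. Their sum is at least $\|\mathbf v\|_2^2/4\ge\|\mathbf v\|_1^2/(4d)$. Hence $|\mathrm{Cov}_\mu(g,x_j)|\ge\beta/(4d)$ for some $j$. ∎

*Proof of Theorem 1.* The proof has four parts.

***A reference law***: Let $\mathbf U$ have the empirical distribution of the observed states, omitting the last two. Let $\mathbf V$ and $\mathbf W$ be obtained from $\mathbf U$ by one and two steps of (1). Below, $\mathbb E$ refers to this triple. For statistical queries, let $\mathbf U$ be stationary instead.

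For a monomial $\chi$ in three consecutive states, subtract from $\chi(\mathbf X(t-1),\mathbf X(t),\mathbf X(t+1))$ its conditional mean given $\mathbf X(t-1)$. The results form bounded martingale differences along even $t$ and along odd $t$. Fix $m$ and $\varepsilon$. By Azuma's inequality and a union bound, $T\ge Cm\varepsilon^{-2}\log(2p/\delta)$ ensures that, with probability $1-\delta$, all empirical moments of degree at most $m$ are within $\varepsilon$ of $\mathbb E\chi$. The corresponding moments of $\mathbf U$ and $\mathbf V$ then differ by at most $2\varepsilon$. We work on this event.

Every value of $\mathbf V_S$ has probability at least $((1-\theta)/2)^{|S|}$. Each statistic below involves a number $m$ of coordinates that depends only on $d$ and $\theta$. It can therefore be computed to any prescribed accuracy, by taking $\varepsilon$ small independently of $p$.

Given $\mathbf U$, the vector $\mathbf V$ has a product law. Hence, given $\mathbf V_S$, any $d$ or fewer other coordinates of $\mathbf V$ form a $\theta$-mixture. Define the missing influence

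$$\Delta_i(S)=\sum_{j\notin S}\mathrm{Inf}_j(f_i).$$

***The first stage***: Let $\gamma=\beta(\theta\tau_0)^2/(3d2^d)$. For each $i$, start from $S=\emptyset$. For all $A\subseteq[p]\setminus S$ with $1\le|A|\le k$, estimate

$$\Gamma(S,A)=\mathbb E\big[\mathrm{Cov}(W_i,\chi_A(\mathbf V)\mid\mathbf V_S)^2\big]$$

to accuracy $\gamma$. If some estimate is at least $2\gamma$, add that $A$ to $S$ and repeat.

By Cauchy–Schwarz, each addition raises $\mathbb E[\mathbb E[W_i\mid\mathbf V_S]^2]\le1$ by at least $\Gamma(S,A)\ge\gamma$. So the loop ends with $|S|\le k/\gamma$ and with $\Gamma(S,A)\le3\gamma$ for all $A$.

Let $f_i|\mathbf x_S$ be the restriction of $f_i$ to its missing parents when the coordinates in $S$ equal $\mathbf x_S$. By Lemma 2,

$$\mathbb P\big(I(f_i|\mathbf V_S)\ge\beta\big)\le 2^d\cdot3\gamma/(\theta\tau_0)^2=\beta/d.$$

Thus $\mathbb E\,I(f_i|\mathbf V_S)\le2\beta$. The function $I(f_i|\mathbf x_S)/d$ lies in $[0,1]$, depends on at most $d$ coordinates, and has uniform mean $\Delta_i(S)/d$. By Lemma 1, the resulting sets $S_i$ satisfy

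$$\Delta_i(S_i)\le\Lambda^C\beta^{7/8}.\tag{2}$$

***The second stage***: Suppose that $\Delta_i(S_i)\le\Delta\le1$ for all $i$. Let $g_i(\mathbf x)=\mathbb E[f_i(\mathbf V)\mid\mathbf V_{S_i}=\mathbf x_{S_i}]$ and $r_i=f_i-g_i$. The function $\theta g_i$ is the regression of $W_i$ on $\mathbf V_{S_i}$, so it can be estimated. We claim that, for an absolute constant $C_3$,

$$\mathbb E\big[|r_i(\mathbf V)|\,\big|\,\mathbf U\big]\le\varrho:=\Lambda^{C_3}\Delta^{3/4}.\tag{3}$$

Let $\bar f_i$ be the uniform average of $f_i$ over its missing parents, and let $b_i$ be the same average of $|f_i-\bar f_i|$. Averaging one coordinate at a time gives $E_0b_i=E_0|f_i-\bar f_i|\le\Delta$. Lemma 1, applied conditionally on $\mathbf V_{S_i}$, gives $|g_i-\bar f_i|\le\Lambda^Cb_i^{7/8}$. Now apply Lemma 1 conditionally on $\mathbf U$ to $|f_i-\bar f_i|$ and to $b_i$. Jensen's inequality and $(7/8)^2\ge3/4$ give (3).

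For $j\notin S_i$, consider the statistic

$$D_{ij}=\mathbb E\big[(W_i-\theta g_i(\mathbf V))(V_j-\theta g_j(\mathbf U))\big].$$

Write its second factor as $(V_j-\theta f_j(\mathbf U))+\theta r_j(\mathbf U)$ and condition on $\mathbf U$. Since $g_i$ does not depend on $x_j$,

$$D_{ij}=\theta\,\mathbb E\big[(1-\theta^2f_j(\mathbf U)^2)\,\partial_jf_i(\mathbf V)\big]+\theta^2\,\mathbb E[r_i(\mathbf V)r_j(\mathbf U)].\tag{4}$$

For small $\varepsilon$ we have $\mathbb E|r_j(\mathbf U)|\le\mathbb E|r_j(\mathbf V)|+\varrho\le2\varrho$. By (3), the last term of (4) then has modulus at most $2\theta^2\varrho^2\le\theta\varrho^2$. The first term vanishes if $j\notin\mathrm{Pa}(i)$. If $j\in\mathrm{Pa}(i)$, its integrand has constant sign, so by Lemma 1 its modulus is at least $\theta\Lambda^{-C}\mathrm{Inf}_j(f_i)^{8/7}$.

Estimate all $D_{ij}$ to accuracy $\theta\varrho^2$. Then add $j$ to $S_i$ whenever the estimate exceeds $2\theta\varrho^2$ in modulus. Only true parents are added. A parent that is not added satisfies $\mathrm{Inf}_j(f_i)^{8/7}\le\Lambda^C\Delta^{3/2}$. Hence the new sets satisfy

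$$\Delta_i(S_i)\le\Lambda^{C_4}\Delta^{5/4},\tag{5}$$

where $C_4$ does not depend on $C_1$.

***Completion of the proof***: Choose $C_1$ so that the bound in (2) is at most $\Lambda^{-4C_4-4}$, and start the second stage with this value of $\Delta$. By (5), each round allows us to halve $\Delta$. After $O(d+\log(1/\alpha))$ rounds we have $\Delta<\alpha2^{-d}$.

Every parent has influence at least $\alpha2^{-d}$, so now $S_i\supseteq\mathrm{Pa}(i)$ and $g_i=f_i$. An estimate of $g_i$ with uniform error at most $\alpha/4$ reveals the parents and their signs. Throughout, $|S_i|\le k/\gamma+d$, and all required accuracies depend only on $d,\theta,\alpha$. The two stages evaluate $O(p^{k+1})$ and $O(p^2)$ statistics, respectively.

Finally, let $\theta>1/2$. Then $k\ge d$, and we maximize $\mathbb E[\mathbb E[W_i\mid\mathbf V_S]^2]$ over all sets with $|S|\le d$. A set that misses a parent $j$ falls short of the maximum by at least

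$$\theta^2\,\mathbb E\,\mathrm{Var}\big(f_i(\mathbf V)\mid\mathbf U,\mathbf V_{[p]\setminus j}\big)\ge\theta^2(1-\theta^2)\alpha^2\big((1-\theta)/2\big)^d.$$

With sufficient accuracy, the selected set therefore contains $\mathrm{Pa}(i)$, and we finish as before. ∎

**Remark**: The number $M$ is very large as a function of $d$. The theorem concerns the dependence on $p$.

## IV. NETWORKS WITH NO LOW-ORDER DEPENDENCE

Call a network *$(k,w)$-invisible* if, in the stationary regime, the values of any $k$ nodes at any $w$ consecutive times are independent fair signs. We allow $w=\infty$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $k\ge1$, $d\ge2$ and $\theta\in(0,1)$. Suppose that either*

*(a) $2\le w<\infty$ and $\theta^2d\ge Ck\log(dw)$, or*

*(b) $w=\infty$ and $\theta^2d\ge Ck^2\log d$.*

*Then, for some $p_0$, the class $\mathcal N(p_0,d,\theta,1/10)$ contains a $(k,w)$-invisible network with at least one edge.*

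The network is a ring of layers around which an error-corrected message travels. The message contains a key that masks the nodes. It also contains a register that collects fresh randomness, from which the next key is drawn. Decoding errors leave a small dependence, which we cancel exactly by a fixed-point argument. Notation in this section is independent of Section III.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathbf F(\mu)\in[-1,1]^N$, $\mu\in\mathcal M$, have pairwise squared distances at least $N/25$, and let $\log(2|\mathcal M|)\le c_0\theta^2N$. Order $\mathcal M\cup\{\bot,\top\}$ by $\bot<\mu<\top$, with distinct elements of $\mathcal M$ incomparable. Then there are $\boldsymbol\sigma\in\{\pm1\}^N$ and a map $D:\{\pm1\}^N\to\mathcal M\cup\{\bot,\top\}$ such that:*

- *$D$ is increasing in each $\sigma_ix_i$;*
- *if $\mathbf x$ has independent coordinates with means $\theta(\mathbf F(\mu)+\mathbf e)$, where $\|\mathbf e\|_\infty\le10^{-3}$, then $\mathbb P(D(\mathbf x)\ne\mu)\le e^{-c_0\theta^2N}$.*

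*Proof.* Let $\gamma=1/250$. By Hoeffding's inequality, some $\boldsymbol\sigma$ satisfies $|\langle\boldsymbol\sigma,\mathbf F(\mu)\rangle|\le\gamma N/4$ for all $\mu$. Let $\mathcal T_\mu$ be the set of $\mathbf x$ such that

$$|\langle\boldsymbol\sigma,\mathbf x\rangle|\le\gamma\theta N,\qquad|\langle\mathbf x-\theta\mathbf F(\mu),\mathbf F(\nu)\rangle|\le\gamma\theta N\quad\text{for all }\nu.$$

Write $\mathbf x\preceq\mathbf x'$ if $\sigma_ix_i\le\sigma_ix_i'$ for all $i$. Suppose that $\mathbf x\in\mathcal T_\mu$, $\mathbf x'\in\mathcal T_\nu$ and $\mathbf x\preceq\mathbf x'$. Then $\|\mathbf x-\mathbf x'\|_1=\langle\boldsymbol\sigma,\mathbf x'-\mathbf x\rangle\le2\gamma\theta N$. Take the inner products of $\mathbf F(\mu)-\mathbf F(\nu)$ with $\theta\mathbf F(\mu)-\mathbf x$, with $\mathbf x-\mathbf x'$ and with $\mathbf x'-\theta\mathbf F(\nu)$. Adding them gives $\|\mathbf F(\mu)-\mathbf F(\nu)\|_2^2\le8\gamma N<N/25$. Hence $\mu=\nu$.

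Given $\mathbf x$, list the $\mu$ for which $\mathcal T_\mu$ contains a point $\preceq\mathbf x$. Let $D(\mathbf x)$ be $\bot$ if the list is empty, its only member if it has one, and $\top$ otherwise. This map is increasing and equals $\mu$ on $\mathcal T_\mu$. By Hoeffding's inequality again, $\mathbb P(\mathbf x\notin\mathcal T_\mu)\le2(|\mathcal M|+1)e^{-\gamma^2\theta^2N/8}$. ∎

The next lemma lets a network read a coin monotonically while displaying a value that is independent of the coin.

**Lemma 4.** *Let $m\ge1$ and $s(m)=2m+3+\lceil\log_2(1/\theta)\rceil$. The set $\mathbb F_2^{s(m)}$ can be partitioned into nonempty idle classes $\mathcal I_a$, $a\in\mathbb F_2^m$, and nonempty live classes $\mathcal L_a$, $a\ne0$, with the following properties. Define*

$$\mathrm{out}(y,z)=\begin{cases}0&\text{if }y\text{ is live and }z=1,\\ a&\text{otherwise, where }y\in\mathcal I_a\cup\mathcal L_a.\end{cases}$$

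*At least half of all $y$ are idle. There is a function $\varphi$, with $|\varphi|\le1/4$ and $\varphi=0$ on live classes, such that $(z,\mathrm{out}(y,z))$ is uniform whenever $y$ is uniform and $z\in\{\pm1\}$ has conditional mean $\theta\varphi(y)$.*

*Proof.* Let $A=2^m$ and $P=2^{s(m)-m}\ge8A/\theta$. For $a\ne0$, take $|\mathcal L_a|=2$ and $|\mathcal I_a|=P-1$, and set $\theta\varphi=1/|\mathcal I_a|$ on $\mathcal I_a$. Take $|\mathcal I_0|=P-A+1$, and set $\theta\varphi=-(A-1)/|\mathcal I_0|$ on $\mathcal I_0$. The sizes add up to $AP$, and $|\varphi|\le1/7$.

Give each $y$ mass one. For $a\ne0$, the outcome $(1,a)$ has mass $(|\mathcal I_a|+1)/2=P/2$, and $(-1,a)$ has mass $(|\mathcal I_a|-1)/2+1=P/2$. The outcome $(-1,0)$ has mass $(|\mathcal I_0|+A-1)/2=P/2$. So the remaining outcome also has mass $P/2$. ∎

*Proof of Theorem 2.* Let $B=k\log(dw)$ in case (a) and $B=k^2\log d$ in case (b). Then $\theta^2d\ge CB$, and in particular $1/\theta\le\sqrt d$. The constants in $O(\cdot)$ below do not depend on $C$.

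***Layout***: Set

$$N=d-1,\quad m=\lceil k\log_2d\rceil+2,\quad s=s(m),\quad R=2^sd^4,\quad u=\lceil\log_2R\rceil.$$

Let $(G,q)=(w+1,1)$ in case (a) and $(G,q)=(3,k)$ in case (b). Let $L=(R+1)G$.

There are layers $0,\dots,L$. Each layer reads only the preceding one, and layer $0$ reads layer $L$. Every layer has $N$ *code nodes*. Layer $rG$ also has a *coin node* $z_r$ for each $r\in[R]$, and layer $L$ has a coin node $z_*$. All in-degrees are thus at most $d$. *Module* $r$ consists of $z_r$ and the code nodes of layer $rG+1$.

A set of at most $k$ nodes other than $z_*$ is *admissible* if it lies in $w$ consecutive layers among $0,\dots,L$. In case (b), the condition on layers is void. The family $\mathcal S$ of admissible sets has size $e^{O(B)}$, and each of its members meets at most $q$ modules.

***Messages***: A *key* is a pair $K=(\pi,\xi)\in\mathbb F_2^n\times\mathbb F_{2^u}^q$, where $n$ is least with $2^{n-1}\ge4\cdot16^k|\mathcal S|^2$. A key has $n_*=n+qu=O(B)$ bits. A *register* $\rho$ has $s_*=s(n_*)=O(B)$ bits. For large $C$, the numbers $n_*$, $s_*$ and $k+1$ are at most $d$. We write $\mathrm{out},\varphi$ for the maps of Lemma 4 with parameter $m$, and $\mathrm{out}_*,\varphi_*$ for those with parameter $n_*$.

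View $\xi$ as a polynomial of degree less than $q$, and evaluate it at $R$ distinct field elements. Let $y_r(\xi)$ be the first $s$ bits of the $r$-th value, plus a fixed offset. For uniform $\xi$, any $q$ of the $y_r$ are independent and uniform. We choose the offsets so that:

(P0) For every $\xi$, each residue class modulo $s_*$ contains more than $k$ indices $r$ with $y_r(\xi)$ live.

To see that this is possible, split each residue class into $k+1$ groups of size at least $2^sd^2$. With random offsets, a group has no live index with probability at most $e^{-d^2}$. There are at most $2^dd^2$ pairs of a value $\xi$ and a group.

The message of layer $0$ is a key $K$. The message of layer $rG+1$ is a triple $(K,\rho,a)$ with $a\in\mathbb F_2^m$. Every other message is a pair $(K,\rho)$. Each message determines the next as follows.

- The key is copied, up to layer $L$.
- In layer $rG+1$, we set $a=\mathrm{out}(y_r,z_r)$.
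- The register is $0$ in layer $1$ and is then copied, with one exception. If $y_r$ is live and $a=0$ in layer $rG+1$, then bit $r\bmod s_*$ is flipped in layer $rG+2$.
- Layer $L$ passes the new key $K'=\mathrm{out}_*(\rho,z_*)$ to layer $0$.

***Codewords***: A character of a binary vector space is a homomorphism into $\{\pm1\}$. Characters are *independent* if no nonempty product of them is trivial. We choose the following characters independently and uniformly:

- $\omega_i(K)$ for every node $i\ne z_*$;
- $\psi_i(K,\rho)$ for every code node outside layer $0$;
- $N$ characters $e_i(a)$, which are reused in every layer $rG+1$.

For $i$ in layer $0$, we condition on $\omega_i(K_\bot)=-1$. Here $K_\bot$ is the key whose only nonzero bit is the first bit of $\pi$. The codeword of a message has entries

$$F_i=(\omega_i+\psi_i+e_i)/5,$$

where undefined terms are omitted. Each of the following properties fails with probability at most $1/4$, so we fix characters that satisfy all three.

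(P1) For all $S,S'\in\mathcal S$, the restrictions to $\pi$ of the characters $\omega_i,\psi_i$ with $i\in S\cup S'$ are independent.

(P2) Any $k$ of the $N$ characters $e_i$ are independent.

(P3) In each layer, distinct messages have codewords at squared distance at least $N/25$.

Properties (P1) and (P2) follow by union bounds from the choices of $n$ and $m$. For (P3), the entries of two codewords differ independently, each with probability at least $1/2$, and a nonzero difference is at least $2/5$. Fewer than $N/4$ entries differ with probability at most $e^{-N/8}$, and there are $e^{O(B)}$ pairs to consider.

***Rules***: Apply Lemma 3 to the code nodes of each layer. A node outside layer $0$ decodes the preceding layer. Its rule has value $-1$ on $\bot$ and $1$ on $\top$. Otherwise it computes the message of its own layer, and the value is

$$F_i\ \text{ for a code node},\qquad\varphi(y_r)+\lambda_i\omega_i\ \text{ for }i=z_r,\qquad\varphi_*(\rho)\ \text{ for }z_*.$$

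Here $\lambda_i=\mathbb I(y_r\text{ idle})/5$ for $i=z_r$, and we put $\lambda_i=1/5$ for code nodes. A node in layer $0$ has rule $\omega_i(K')/5$, where we set $K'=K_\bot$ on $\bot$ and $K'=0$ on $\top$.

We now add small corrections, which apply when the decoded value is a message. Write $\omega_S=\prod_{i\in S}\omega_i$. Let $\mathcal S_1$ consist of the admissible sets that are not contained in layer $0$.

- For each $S\in\mathcal S_1$, select one node $i\in S$ outside layer $0$, and add $\tau_S\lambda_i\omega_{S\setminus i}$ to its rule.
- For each $S\in\mathcal S$ and each idle or live class $E$ of registers, add $\tau_{S,E}\,\omega_S\,\mathbb I(\rho\in E)$ to the rule of $z_*$.

Let $\boldsymbol\tau$ collect these coefficients, and assume $\|\boldsymbol\tau\|_1\le10^{-3}$.

Every rule is minimal on $\bot$ and maximal on $\top$, so it is sign-definite in the preceding code nodes. Raising a coin either changes nothing or sets $a$ or $K'$ to $0$, where every character equals $1$. So the rules are increasing in the coins. Flipping one code node moves the decoded value only between comparable elements, and the values on messages lie in $[-4/5,4/5]$. Hence flipping any one input changes a rule by $0$ or by at least $1/5$. The network therefore belongs to $\mathcal N(p_0,d,\theta,1/10)$. By (P3), its rules are not all constant.

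***The equations***: Run one lap, from layer $0$ to layer $L$, starting with a uniform key. Let $O=(z_*,K')$, with range $\mathcal O$, and fix $o_0\in\mathcal O$. We seek $\boldsymbol\tau$ such that

$$\mathbb E\chi_S=0\quad(S\in\mathcal S_1),\qquad\mathbb E\big[\chi_S\,(\mathbb I(O=o)-|\mathcal O|^{-1})\big]=0\quad(S\in\mathcal S,\ o\ne o_0).\tag{6}$$

Write this system as $\Phi(\boldsymbol\tau)=\mathbf 0$. For nonempty admissible $S$ inside layer $0$, the identity $\mathbb E\chi_S=0$ already follows from (P1). Since $\mathcal S$ is closed under subsets, (6) implies that

$$(\mathbf X_S,z_*,K')\text{ is uniform for every }S\in\mathcal S.\tag{7}$$

Let $\Phi^0$ be defined like $\Phi$, but for the *error-free lap*, in which every decoder is replaced by the true message. Couple the two laps until the first decoding error. Lemma 3 gives $\|\Phi-\Phi^0\|_\infty\le2\delta_0$, where $\delta_0=(L+1)e^{-c_0\theta^2N}$.

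***The error-free lap***: Live coins are fair, whatever $\boldsymbol\tau$ is. We may therefore take independent fair signs $\zeta_1,\dots,\zeta_R$, independent of $K$, and set $z_r=\zeta_r$ when $y_r$ is live. All registers and all values $a$ are functions of $(\xi,\boldsymbol\zeta)$. Given $(K,\boldsymbol\zeta)$, the nodes are independent. At $\boldsymbol\tau=\mathbf 0$, a node $i\ne z_*$ has conditional mean

$$\theta\lambda_i\omega_i+\theta\psi_i/5+h_i,$$

where the $\psi_i$ term is omitted if undefined. Here $h_i=\theta e_i(a)/5$ for a code node in a module. For $i=z_r$, $h_i$ equals $\theta\varphi(y_r)$ when $y_r$ is idle and $\zeta_r$ when it is live. For all other nodes, $h_i=0$.

Let $\rho$ be the final register, let $v$ be any function, and let $S,S'\in\mathcal S$. We claim that, at $\boldsymbol\tau=\mathbf 0$,

$$\mathbb E[\chi_S\,\omega_{S'}\,v(\rho)]=H_{S,S'}\,\bar v,\qquad H_{S,S'}=\mathbb I(S'\subseteq S)\;\mathbb E\Big[\prod_{i\in S'}\theta\lambda_i\prod_{i\in S\setminus S'}h_i\Big],\tag{8}$$

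where $\bar v$ is the uniform average of $v$. Indeed, given $(\xi,\boldsymbol\zeta)$, the relevant $\omega_i$ and $\psi_i$ are independent fair signs by (P1). Averaging over $\pi$ leaves the indicator and the product in (8). That product depends on $\xi$ and on at most $k$ of the $\zeta_r$. Given these, $\rho$ is uniform, because by (P0) each of its bits receives a further fair flip. This proves (8).

Next, $H_{S,\emptyset}=0$ for $S\ne\emptyset$. This is clear if some node of $S$ lies in no module. Otherwise the expectation factors over at most $q$ modules, and each factor vanishes by Lemma 4 and (P2). Lemma 4 also shows that $O$ is uniform when $\rho$ is. Together with (8), these facts give $\Phi^0(\mathbf 0)=\mathbf 0$.

The matrix $\mathbf H$ is triangular with respect to inclusion, and

$$H_{S,S}\ge(\theta/10)^k,\qquad|H_{S,S'}|\le H_{S',S'}.$$

Divide each column by its diagonal entry and expand the inverse as a finite Neumann series. At most $(k+1)^k$ strictly increasing chains end at a given $S$. So the entries of $\mathbf H^{-1}$ are at most $(10(k+1)/\theta)^k=e^{O(B)}$ in modulus. The same bound holds for the principal submatrix $\mathbf H_1$ indexed by $\mathcal S_1$.

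We now compute the Jacobian $\mathbf J$ of $\Phi^0$ at $\mathbf 0$. The coefficient $\tau_{S'}$ changes no message. It only adds $\tau_{S'}\theta\lambda_i\omega_{S'\setminus i}$ to the conditional mean of the selected node $i$. The argument for (8) shows that the derivative of $\mathbb E[\chi_Sv(\rho)]$ in $\tau_{S'}$ is $H_{S,S'}\bar v$. This equals $H_{S,S'}$ for the first group of equations in (6), and $0$ for the second.

The coefficient $\tau_{S',E}$ affects only the second group. Let $o_E^\pm$ be the value of $O$ when $\rho\in E$ and $z_*=\pm1$. By (8), the derivative of equation $(S,o)$ is $H_{S,S'}Y_{o,E}$, where

$$Y_{o,E}=\tfrac\theta2\,|E|\,2^{-s_*}\big(\mathbb I(o=o_E^+)-\mathbb I(o=o_E^-)\big).$$

The pairs $\{o_E^-,o_E^+\}$ join $(-1,a)$ to $(1,a)$ for every key $a$, and join $(-1,a)$ to $(1,0)$ for $a\ne0$. They form a spanning tree of $\mathcal O$. The incidence matrix of a tree with one row deleted has an inverse with entries in $\{0,\pm1\}$. Hence $\mathbf J=\mathrm{diag}(\mathbf H_1,\mathbf H\otimes\mathbf Y)$ is invertible. Its dimension is $e^{O(B)}$, so

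$$\|\mathbf J^{-1}\mathbf x\|_1\le Q\|\mathbf x\|_\infty\quad\text{for all }\mathbf x,\qquad\text{with }Q=e^{O(B)}.$$

***Completion of the proof***: In the error-free lap, the likelihood ratio of $\boldsymbol\tau$ to $\mathbf 0$ is $\prod_i(1+\eta_i)$, where each $\eta_i$ is linear in $\boldsymbol\tau$. The uncorrected rules are at most $3/5$ in modulus, so $\sum_i|\eta_i|\le3\|\boldsymbol\tau\|_1$. It follows that

$$\|\Phi(\boldsymbol\tau)-\mathbf J\boldsymbol\tau\|_\infty\le2\delta_0+9\|\boldsymbol\tau\|_1^2.$$

For large $C$ we have $72Q^2\delta_0\le1$ and $4Q\delta_0\le10^{-3}$. The continuous map $\boldsymbol\tau\mapsto\boldsymbol\tau-\mathbf J^{-1}\Phi(\boldsymbol\tau)$ then sends the $\ell_1$ ball of radius $4Q\delta_0$ into itself. By Brouwer's theorem it has a fixed point, which solves (6).

It remains to pass from one lap to the stationary process. Group the variables $X_i(t)$ by the residue of $(\text{layer of }i)-t$ modulo $L+1$. These groups evolve separately, and each is a sequence of laps linked only through their keys. By (7), a uniform key produces a uniform key. The unique stationary law is therefore the one in which the groups are independent and every lap starts from a uniform key.

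Observe $k$ nodes at $w$ consecutive times. In each lap, the observed nodes other than $z_*$ form an admissible set. By (7) and induction on laps, the values observed so far in a group are uniform and independent of its next key. Hence all observed values are independent fair signs. ∎

**Remark**: For $k\ge2$, each $X_i(t+1)$ in this network has mean zero and is uncorrelated with every $X_j(t)$. The limiting BAR log-likelihood is strictly concave in the signed weights and intercepts, and its gradient vanishes at the edgeless model with unbiased noise. Whenever the parameter space contains that model, the ML estimator of [1] converges to it almost surely.

## V. THE COMPUTATIONAL EXPONENT

Let $e_w(d,\theta)$ be the infimum of all $e$ with the following property. For every $\alpha>0$ and all large $p$, some algorithm identifies every network in $\mathcal N(p,d,\theta,\alpha)$ with probability at least $2/3$, using $p^e$ statistical queries of window $w$ and tolerance $p^{-e}$.

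**Theorem 3.** *For all $d\ge2$, $\theta\in(0,1)$ and $3\le w<\infty$,*

$$c\max\left\{\frac{\theta^2d}{\log(dw)},\ \theta\sqrt{\frac d{\log d}}\right\}-1\ \le\ e_w(d,\theta)\ \le\ C(\theta^2d+\log d).$$

*Moreover, $e_w(d,\theta)\le2$ if $\theta^2d\log d\le c$. The second term of the lower bound also holds for windows of length $w=o(\log p)$.*

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, take the largest $k$ allowed by case (a) or case (b) of Theorem 2. If there is none, the corresponding bound is trivial. Place the $p_0$ nodes of that network in $[p]$ by a uniformly random injection $\iota$, and give all other nodes the rule $0$.

Let $\phi$ be a query, and let $\mathbb E_\iota\phi$ be its stationary mean. The law of a window has a density with respect to the uniform measure, and the squared $L^2$ norm of this density is at most $2^{p_0w}$. By invisibility, each of its nonconstant Fourier terms involves more than $k$ nodes, all in the image of $\iota$. A fixed set of more than $k$ nodes lies in that image with probability at most $(p_0/p)^{k+1}$. By Cauchy–Schwarz and Parseval, the average over $\iota$ of $(\mathbb E_\iota\phi-E_0\phi)^2$ is at most

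$$2^{p_0w}(p_0/p)^{k+1}.$$

Consider an algorithm that makes $p^{k/3}$ queries of tolerance $p^{-k/3}$. Fix its random bits, and answer every query $\phi$ with $E_0\phi$. By Markov's inequality and a union bound, these answers are all valid except for a fraction $2^{p_0w}p_0^{k+1}/p$ of the injections. This fraction is $o(1)$ for fixed $w$. In case (b), $p_0$ does not depend on the query window, so the fraction is also $o(1)$ for $w=o(\log p)$.

The resulting output does not depend on $\iota$. The true graph has an edge, so a fixed output is correct for at most a fraction $p_0/p$ of the injections. The success probability is therefore $o(1)$, and $e_w(d,\theta)\ge k/3$. ∎

**Remark**: Let $\theta=d^{-s}$ and $3\le w\le d$, and let $d\to\infty$. Theorem 3 gives

$$e_w\le2\quad\text{for }s>\tfrac12,\qquad\qquad e_w=d^{\,1-2s+o(1)}\quad\text{for }0<s<\tfrac12.$$

For constant $\theta$, the exponent of exhaustive search is optimal up to a factor $O(\log d)$. Without sign-definiteness there is no transition. One node whose rule is the parity of $d$ fair coins gives a $(d,\infty)$-invisible network for every $\theta$.

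## VI. CONCLUSIONS

We studied the identification of synchronous binary networks with sign-definite rules and unbiased noise. A trajectory of logarithmic length always suffices, but the computation depends on $\theta^2d$. When $\theta^2d\log d$ is small, nearly quadratic time is enough for all such rules. In general, the exponent for statistical queries with short windows is $1+\theta^2d$ up to logarithmic factors. For arbitrarily long fixed windows, the transition stays at $\theta=d^{-1/2+o(1)}$, but above it our bounds leave the exponent between about $\theta\sqrt d$ and $\theta^2d$. Closing this gap, and proving hardness outside the statistical query model, remain open.
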